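# A Sharp Storage Threshold for Preconditioning the Gauss-Newton Hessian Matrix of the Multilayer Perceptron

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much must be stored about the Gauss-Newton Hessian (GNH) matrix of a multilayer perceptron in order to solve linear systems with fewer matrix-vector products than the conjugate gradient method. A preconditioner here is an arbitrary bit string, used by an arbitrary deterministic solver. It is only required to remain valid under a small relative perturbation of the matrix. For networks of fixed depth with $N$ weights, the threshold is $N^{3/2}$ bits. With $O(N^{3/2}\log(N\kappa))$ bits, where $\kappa$ bounds the condition number, a constant number of products suffices. With $N^{3/2-\alpha}$ bits, for any fixed $\alpha>0$ and any $\kappa\le N^{1-\alpha}$, the worst case takes $\sqrt\kappa/\mathrm{polylog}\,\kappa$ products, essentially as many as with nothing stored. In particular, hierarchical, low-rank and Kronecker-factored approximations of near-linear size improve the worst case by at most a polylogarithmic factor. For general positive definite matrices the same dichotomy holds at $N^2$ bits.

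## 1. Introduction

Take a multilayer perceptron (MLP) with $L$ layers of width $d$ and inputs $x_1^0,\dots,x_n^0$. Its layers compute
$$x_i^\ell=\mathsf s(W_\ell\,x_i^{\ell-1}),\qquad \ell=1,\dots,L,$$
where $\mathsf s$ is the activation, so it has $N=d^2L$ weights. Write $J_i$ for the Jacobian of $x_i^L$ with respect to the weights. Write $Q_i\succeq0$ for $1/n$ times the Hessian of the loss at $x_i^L$.

**Definition 1.1 (Damped GNH matrix).** The class $\mathcal G(d,L,\kappa)$ consists of the matrices
$$H=\sum_{i=1}^nJ_i^TQ_iJ_i+\kappa^{-1}I\quad\text{with}\quad\|H\|\le1 .$$

The conjugate gradient (CG) method solves $Hx=b$ with $O(\sqrt\kappa)$ matrix-vector products (matvecs), each of which is a pass over the data. To avoid this cost, Chen, Reiz, Yu, Bungartz and Biros [6] compress $H$ into a hierarchical matrix with $O(Nr_o)$ entries, where $r_o$ is the off-diagonal rank. They compare it with low-rank and Kronecker-factored (K-FAC) approximations of similar size. Their comparison raises a question that is independent of the format: how small can a summary of the GNH matrix be if it is guaranteed to beat CG?

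**Definition 1.2 (Preconditioning scheme).** Fix $\gamma\in(0,\frac12]$. A symmetric matrix $\tilde H$ is *admissible* for $H$ if
$$(1-\gamma)H\preceq\tilde H\preceq(1+\gamma)H.$$
An *$(S,T)$-scheme* for a class of matrices consists of an encoder and a solver. The encoder assigns a string $\sigma\in\{0,1\}^S$ to each $H$ in the class. The solver receives $\sigma$ and $b$, makes at most $T$ adaptive, exact matvecs with an admissible $\tilde H$, and returns $x$. For every $H$, every admissible $\tilde H$ and every $b$, it must achieve
$$\|x-\tilde H^{-1}b\|_{\tilde H}\le\tfrac12\|\tilde H^{-1}b\|_{\tilde H}.\tag{1.1}$$

The encoder is unrestricted. The solver is any deterministic Borel procedure, with exact real arithmetic and unlimited time and working memory.

Admissibility reflects how preconditioners are used in training, where the matrix being solved comes from another sample or a later iterate. A preconditioner whose guarantee is a condition number tolerates it automatically. The definition also allows deflation, multilevel cycles, inner-outer iterations and nonlinear solvers.

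### 1.1 Previous work

Earlier lower bounds fall into two groups. The first counts matvecs when nothing has been precomputed. The bound $\Omega(\sqrt\kappa)$ is due to Nemirovski and Yudin [15] for deterministic algorithms. It was extended to randomized algorithms by Braverman et al. [5], up to logarithms, and in sharp form by Dereziński, Epperly and Meyer [10], building on [7]; see also [17]. These results do not apply once the solver holds information about the matrix.

The second group restricts working memory. Marsden et al. [12] proved memory-query tradeoffs for convex optimization by showing that near-null vectors of a random matrix are expensive to find. Blanchard [3] nested this idea over many scales to show that gradient descent is Pareto-optimal for feasibility problems; see [14, 20] for later progress. These instances are not quadratic, and their oracles reveal far less than an exact matvec. For streaming regression, Sharan, Sidford and Valiant [18] conjectured that subquadratic memory forces a polynomial dependence on the condition number. The preprint [21] bounds the bits needed to encode an explicit preconditioning matrix for regression.

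Our proof borrows near-null vectors from [12] and nested scales from [3]. Quadratics with many scales are also studied in [11]. Our treatment of the stored string is inspired by presampling in cryptography [9, 19], where nesting has been used to strengthen time-space bounds [1].

### 1.2 Contributions

**Theorem 1.3.** *Fix $\alpha\in(0,1)$ and $\gamma\in(0,\frac12]$.*

*(a) The class $\mathcal G(d,L,\kappa)$ has a scheme with $S=O(d^3L^2\log(N\kappa))$ and $T=O(1)$.*

*(b) Let $d$ be sufficiently large, $L\ge1$ and $4\le\kappa\le d^{2-\alpha}$. Every scheme for $\mathcal G(d,L,\kappa)$ with $S\le d^{3-\alpha}$ has*
$$T+1\ge\sqrt\kappa\,/\,(\log\kappa)^{C(\alpha,\gamma)}.\tag{1.2}$$
*This holds for one fixed ReLU network with the squared loss, even if $\tilde H$ is promised to be the damped GNH matrix of that network on another data set.*

*(c) Let $N$ be sufficiently large and $4\le\kappa\le N^{2-\alpha}$. For the class of all symmetric $N\times N$ matrices with spectrum in $[\kappa^{-1},1]$, every scheme with $S\le N^{2-\alpha}$ satisfies (1.2).*

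Part (a) follows quickly from spectral sparsification. The new results are (b) and (c), which show that there is no gradual tradeoff below the threshold.

The obstacle to proving them is that $N$ matvecs determine the matrix. An argument that runs the solver on many right-hand sides can afford about $N/T$ runs, and can then only give a bound like $ST\gtrsim N^2$.

We get past this with a matrix that has $h$ levels, whose scales differ by factors of roughly $K^2$. There are three ingredients.

- Near-null vectors of one level cost about $K$ products each. The failure probability is small enough for a union bound over all stored strings.
- An oracle uses the freedom in $\tilde H$ to consult a level only when a query has new energy there. Such a query is nearly null for the level above.
- If $T\ll K^h$, every run obtains near-null vectors of some level at less than $K$ products each. We replay only the runs that do so for one fixed level. They consult that level fewer than $N$ times, although all runs together may use far more than $N$ matvecs.

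**Outline.** Section 2 proves (a) and reduces (b) and (c) to block-diagonal matrices. Sections 3, 4 and 5 supply the three ingredients, and §6 concludes. We write $\|\cdot\|$ for the 2-norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|v\|_H^2=v^THv$. Logarithms are in base 2, and $C$ denotes absolute constants.

## 2. Background

This section collects the two facts about MLPs that locate the threshold.

### 2.1 Structure of the Jacobian

*Proof of Theorem 1.3(a).* Write $H-\kappa^{-1}I=\sum_ka_ka_k^T$, where the $a_k^T$ are the rows of the matrices $Q_i^{1/2}J_i$. By back-propagation, the part of $a_k$ belonging to one layer is an outer product of two vectors in $\mathbb R^d$.

By [2], there are weights $s_k\ge0$, only $O(N)$ of them nonzero, such that
$$\tfrac34\sum a_ka_k^T\preceq\sum s_ka_ka_k^T\preceq\tfrac54\sum a_ka_k^T.$$
Each $\sqrt{s_k}a_k$ has norm at most 2. After balancing the two factors of each outer product, it is described by $2dL$ numbers in $[-2,2]$. Rounding these to $O(\log(N\kappa))$ bits changes the weighted sum by at most $1/(4\kappa)$ in norm.

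Adding back the damping, the solver obtains $M$ with $\frac12H\preceq M\preceq\frac32H$. The condition number of $M^{-1/2}\tilde HM^{-1/2}$ is at most 9, so preconditioned CG achieves (1.1) in $O(1)$ steps. ∎

### 2.2 Block-diagonal matrices as GNH matrices

The rest of the paper proves the following statement.

**Theorem 2.1.** *Let $h\ge1$, $p\ge2$ and $1\le q\le p$ be integers, let $\kappa\ge2$, and suppose that*
$$\nu:=\frac{p}{\kappa^{1/h}\log p}\ge\sqrt\kappa .$$
*Consider symmetric block-diagonal matrices with $q$ blocks of size $p$ and spectrum in $[\kappa^{-1},1]$. Every scheme for this class with $S\le qp\nu$ has*
$$T+1\ge\sqrt\kappa\,\Big(\frac{\gamma}{2h\log\kappa}\Big)^{Ch^3},$$
*even if $\tilde H$ is promised to have the same block structure.*

*Proof of Theorem 1.3(b) and (c).* Take $h=\lceil8/\alpha\rceil$. Part (c) is the case $q=1$, $p=N$.

For (b), let $p=q=\lfloor d/2\rfloor$. Set $W_\ell=2I-\mathbf 1\mathbf 1^T$ for all $\ell$, and then replace the last $p$ columns of $W_1$ by zeros. Put $\tau=(2L)^{-1/2}$. Consider an input $x=(\tau e_\beta,z)$ with $\beta\le q$ and $z\in\mathbb R^p$.

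In every layer, neuron $\beta$ has preactivation $\tau$ and all other neurons have preactivation $-\tau$. Hence only output $\beta$ has a nonzero gradient. That gradient equals $x$ on row $\beta$ of $W_1$, equals $\tau$ at entry $(\beta,\beta)$ of each later layer, and vanishes elsewhere.

Let blocks $H_\beta\succeq\kappa^{-1}I$ be given. For each $\beta$, use the $2p$ inputs in which $z$ is $\pm\sqrt{pq}$ times a column of $(H_\beta-\kappa^{-1}I)^{1/2}$. Then $n=2pq$, and the terms linear in $z$ cancel. Up to a permutation, the damped GNH matrix is
$$H_1\oplus\dots\oplus H_q\oplus H_0,$$
where $H_0$ is a fixed matrix with $\kappa^{-1}I\preceq H_0\preceq I$.

If the $H_\beta$ have spectrum in $[2/\kappa,1]$, then admissible blocks satisfy $\tilde H_\beta\succeq\kappa^{-1}I$, so they too arise from data. Products with $H_0$ need no oracle. A scheme for this network therefore gives a scheme as in Theorem 2.1, with $\kappa/2$ in place of $\kappa$. Since $\kappa^{1/h}\le d^{\alpha/4}$, the hypotheses of that theorem hold for large $d$. ∎

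## 3. The cost of near-null vectors

This section treats a single level. Fix integers $q\le p$ and $2\le m\le p$, and a real number $K\ge1$. Define
$$x_i=2\cos\frac{(2i-1)\pi}{2m},\qquad\lambda_i=\frac1{1+K^2(2+x_i)},\qquad\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_m).$$
Thus $1/(5K^2)\le\lambda_i\le1$.

### 3.1 A polynomial inequality

The following is a discrete form of the classical Szegő and Bernstein–Walsh inequalities.

**Lemma 3.1.** *Let $f$ be a polynomial of degree at most $t\le m/2$ with $f(0)\ne0$. There is a set $\mathcal I$ of at least $m-t$ indices such that*
$$\prod_{i\in\mathcal I}\Big|\frac{f(\lambda_i)}{f(0)}\Big|\ge\big(2e^{m/K}(4K^2)^t\big)^{-t}.$$

*Proof.* The polynomial $f(\lambda)/f(0)$ is a product of $t$ factors $1-\rho\lambda$, with $\rho\in\mathbb C$ possibly zero. For each factor,
$$1-\rho\lambda_i=\frac{x_i-z}{x_i+2+K^{-2}},\qquad z=\frac{\rho-1}{K^2}-2 .$$

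Let $z'=2\cos\phi$, with $\phi\in[0,\pi]$, be the point of $[-2,2]$ closest to $z$. Then $|x_i-z|\ge|x_i-z'|$ for all $i$. Let $i_*$ be an index whose angle $\phi_*=(2i_*-1)\pi/(2m)$ is closest to $\phi$. We have
$$\prod_{i\ne i_*}|x_i-z'|=\frac{|2\cos m\phi|}{|z'-x_{i_*}|}\ge\frac{(4m/\pi)|\phi-\phi_*|}{2|\phi-\phi_*|}\ge1,$$
with the case $\phi=\phi_*$ following by continuity.

Form $\mathcal I$ by discarding the index $i_*$ of every factor. Since $|x_i-z'|\le4$, the numerators of one factor have product at least $4^{-t}$ in absolute value over $\mathcal I$.

The product of all $m$ denominators is $2\cosh m\psi$, where $2\cosh\psi=2+K^{-2}$ and so $0\le\psi\le1/K$. Each denominator is at least $K^{-2}$. Their product over $\mathcal I$ is therefore at most $2e^{m/K}K^{2t}$. ∎

### 3.2 The one-level game

Let $X_1,\dots,X_q\in\mathbb R^{m\times p}$ have independent standard Gaussian entries. A *player* is a deterministic adaptive procedure that can make two kinds of requests in any block $\beta$:

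1. $X_\beta^Tl$, for the next vector $l$ of a list fixed in advance, with $\|l\|\le1$;
2. $X_\beta^T\Lambda X_\beta v$, for any $v$ with $\|v\|\le p$.

Each answer has error at most $p^{-20}$ in norm. At a time of its choice, the player submits $O_\beta\in\mathbb R^{p\times r_\beta}$ with orthonormal columns, and is then shown $X_\beta$.

The player *wins* if $\sum_\beta r_\beta\ge r$ and, in every block,

- the number of requests plus $r_\beta$ is at most $t$, and
- $\|X_\beta O_\beta\|_F^2\le\xi m r_\beta$.

**Theorem 3.2.** *Suppose $1\le t\le\min\{m/2,\ p/(K\log p)\}$ and $1/p\le\xi\le10^{-6}$. For any player, let $\mathcal E$ be the event that $\|X_\beta\|\le3\sqrt p$ for all $\beta$ and that the player wins however the errors are chosen. Then*
$$\Pr(\mathcal E)\le\exp(Cqtp/K)\;\xi^{rm/8}.$$

*Proof.* We construct one way of answering, under which the submitted vectors are described by one of few recurrences. We then bound the probability for each recurrence. The game is stopped if the player exceeds its budget.

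**Answering the requests.** We describe one block and drop $\beta$. Maintain a matrix $E$ with orthonormal columns in $\mathbb R^p$, and matrices $G$ and $\Omega$ with columns in $\mathbb R^m$. All three start empty. Until the block is submitted, we read $X$ only through $XE$ and $X^T\Omega$.

Let $\Pi_\Omega$ be the orthogonal projector onto the range of $\Omega$. Whenever a column $e$ is appended to $E$, draw a fresh standard Gaussian vector $g'$ and append to $G$ the vector
$$g=(I-\Pi_\Omega)Xe+\Pi_\Omega g'.$$
Given everything read or drawn so far in all blocks, $(I-\Pi_\Omega)X(I-EE^T)$ has the law of the same projection of an independent Gaussian matrix. This is the usual Gaussian conditioning for adaptively chosen linear observations [4]. Hence $g$ is standard Gaussian and independent of the past.

At the end, pad each $G$ to $t$ columns with fresh Gaussian vectors. The $q$ resulting matrices are independent and standard Gaussian. Note also that $Xe-g$ lies in the range of $\Omega$.

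Below, a bar denotes entrywise rounding to a multiple of $p^{-100}$.

For a request of the second kind, extend $E$ so that $v=Ea$. Then $Xv=Ga+\Omega c$ for some $c$, and we put $l=\Lambda(G\bar a+\Omega\bar c)$. For a request of the first kind, $l$ is given. In both cases write $l=\Omega k+l_\perp$ with $\Omega^Tl_\perp=0$, and let $\mu=\|l_\perp\|$.

- If $\mu\le p^{-30}$, answer $X^T\Omega k$.
- Otherwise append $(l-\Omega\bar k)/\bar\mu$ to $\Omega$ and answer $X^Tl$.

An appended column is within $1/p$ of $l_\perp/\mu$, and these unit vectors are orthonormal. By induction, the singular values of $\Omega$ stay in $[\frac12,2]$.

When $O$ is submitted, and before showing $X$, extend $E$ so that its range contains that of $O$. Write $XO=GE^TO+\Omega A''$. Round the two coefficient matrices to get
$$Z=GA_0+\Omega A_0' .$$

With probability at least $\frac12$, independently of the $X_\beta$, all the vectors $g'$ have norm at most $p$. Suppose this happens and $\mathcal E$ holds. Then $\|G\|\le p^2$ before padding, every rounded number is at most $p^4$ in absolute value, and every answer has error at most $p^{-20}$. So the player wins. Since $\|Z-XO\|_F\le p^{-50}$ and $E^TO$ has orthonormal columns, each block with $r_\beta\ge1$ satisfies
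$$\|Z\|_F^2\le4\xi mr_\beta,\qquad\det(A_0^TA_0)\ge\tfrac14 .\tag{3.1}$$

Call the sequence of cases taken and the list of rounded numbers the *program* of the block. There are at most $p^{Ct^2}\le\exp(Ctp/K)$ such programs.

**A fixed program.** Once a program is fixed, $\Omega$ and $Z$ are functions of $G$ alone. They are determined by
$$\Omega R=\Lambda(GA+\Omega A')+\Omega_0,$$
where $R$ is invertible and upper triangular, $A'$ is strictly upper triangular, and $R,A,A',\Omega_0$ are constant. Reading this equation row by row gives
$$Z_i=G_i\,\Phi(\lambda_i)+\text{constant},\qquad\Phi(\lambda)=A_0+\lambda A(R-\lambda A')^{-1}A_0' .$$
So the rows $Z_i$ are independent Gaussian vectors with covariance $\Phi(\lambda_i)^T\Phi(\lambda_i)$.

Put $f(\lambda)=\det(A_0^T\Phi(\lambda))$. Since $\det(R-\lambda A')=\det R$, the Schur complement formula gives
$$f(\lambda)\det R=\det\begin{pmatrix}R-\lambda A'&-\lambda A_0'\\A_0^TA&A_0^TA_0\end{pmatrix}.$$
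At most $t$ rows involve $\lambda$, so $f$ is a polynomial of degree at most $t$. By (3.1), we only need programs with $f(0)\ge\frac14$.

The Cauchy–Binet formula and the Cauchy–Schwarz inequality give $f^2\le f(0)\det(\Phi^T\Phi)$. Therefore
$$\det\big(\Phi(\lambda)^T\Phi(\lambda)\big)^{1/2}\ge\tfrac12|f(\lambda)/f(0)| .$$

**Small-ball probability.** Take $\mathcal I$ from Lemma 3.1. The rows in $\mathcal I$ form a Gaussian vector of dimension $D=r_\beta|\mathcal I|\ge r_\beta m/2$. Its density is at most
$$(2\pi)^{-D/2}\,2^m\exp(Ctp/K).$$
By (3.1), it must lie in a ball of squared radius $8\xi D$, whose volume is at most $(16\pi e\xi)^{D/2}$. The probability of this is at most
$$(128e\xi)^{r_\beta m/4}\exp(Ctp/K)\le\xi^{r_\beta m/8}\exp(Ctp/K).$$
The last bound is trivial when $r_\beta=0$. Multiplying over blocks and summing over tuples of programs with $\sum r_\beta\ge r$ bounds $\frac12\Pr(\mathcal E)$ as claimed. ∎

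## 4. A multilevel matrix and its oracle

This section defines the hard instance and a rule for answering matvecs that consults each level sparingly.

### 4.1 The matrix

In the setting of Theorem 2.1, let $C_1$ be a large absolute constant and put
$$\chi=2+\lceil\log\kappa\rceil,\qquad\theta=\frac{\gamma^2}{10^{12}h\chi^4},\qquad\xi=\theta^{C_1h^2},\qquad\eta=(2/\kappa)^{1/h},$$
$$K^2=\frac{\xi\theta^2}{540h\eta},\qquad m=\Big\lfloor\frac p{2h}\Big\rfloor,\qquad t=\lfloor12K\nu\rfloor .$$
Since $K^h=\sqrt{\kappa/2}\,(\xi\theta^2/(540h))^{h/2}$, it suffices to prove $T+1\ge K^h/256$. From now on, assume for contradiction that
$$T+1<K^h/256.\tag{4.1}$$

Then $K>1$. The definitions also give $540hK^2\nu\log p\le\xi\theta^2p$. We will use the following consequences:
$$T+1\le\sqrt\kappa\le\nu\le p,\qquad\eta\le\tfrac12,\qquad\xi\theta^2\ge\frac{540h}p,\qquad m\ge\frac p{4h},\qquad 12K\nu\le\frac{\theta^2p}{45hK\log p}.\tag{4.2}$$
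In particular, $t$ and $\xi$ satisfy the hypotheses of Theorem 3.2.

Each block is built independently, and we omit its index. Draw standard Gaussian matrices $X^{(1)},\dots,X^{(h)}\in\mathbb R^{m\times p}$. With $w_j=\eta^{j-1}/2$, set
$$F_j=\sqrt{\frac{w_j}{9p}}\;\Lambda^{1/2}X^{(j)}\quad(1\le j\le h),\qquad F_{h+1}=\kappa^{-1/2}I,\qquad H=\sum_{j=1}^{h+1}F_j^TF_j .$$
Also set $F_0=0$.

Call the draw *regular* if all $qh$ Gaussian matrices have norm at most $3\sqrt p$. By the standard tail bound for Gaussian matrices, this has probability at least $1-qhe^{-p/2}>\frac34$. For a regular draw, $\|F_j\|^2\le w_j$ for $1\le j\le h+1$, and $\kappa^{-1}I\preceq H\preceq I$. The constructions below concern regular draws.

### 4.2 Answering a query

The oracle treats blocks separately. For each level $j$ it keeps a list $\mathcal U_j$ of vectors of norm at most 1, which need not be empty when a run of the solver begins. Put
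$$M_j=\sum_{u\in\mathcal U_j}uu^T,\qquad P_j=\theta^2(M_j+\theta^2I)^{-1},\qquad B=\sum_{j=1}^{h+1}F_j^T(I-P_j)F_j .$$
The matrix $B$ is the part of $H$ exposed so far. The lists grow by a rule similar to online row sampling [8].

We regard the solver's output as query number $T+1$. Let $\mathcal V_s$ be the span of the first $s$ queries, restricted to the block. Let $\mathcal N_s$ consist of the $v\in\mathcal V_s$ with $\|v\|\le\sqrt\kappa$ whose coordinates in the Gram–Schmidt basis of the queries are multiples of $p^{-2}$. Then $|\mathcal N_s|\le p^{4s}$. We order $\mathcal N_s$ lexicographically.

We round with a shifted grid, as in Saks and Zhou [16]. Consider the $p+1$ grids $p^{-5}(\mathbb Z+\frac k{p+1})$, $0\le k\le p$. A real number is within $p^{-7}$ of at most one of them. So for any $y\in\mathbb R^p$, some grid is farther than $p^{-7}$ from every coordinate of $y$. Let $\operatorname{round}(y)$ be $y$ rounded down to the first such grid. Given the index of this grid, $\operatorname{round}(y)$ is determined by any vector within $p^{-7}$ of $y$.

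> **Algorithm 4.1 (Answering query $s$ in one block).**
>
> 1. For $j=1,\dots,h+1$, repeat the following while possible. Take the first $v\in\mathcal N_s$ with $\|F_{j-1}v\|\le1$, $\|F_jv\|\le1$ and $\|P_j^{1/2}F_jv\|^2>\theta$, and append $F_jv$ to $\mathcal U_j$. Call $v$ a *probe* of level $j$.
> 2. If the query lies in $\mathcal V_{s-1}$, answer by linearity and stop. Otherwise let $(v_a,y_a)$, $a<k$, be the pairs formed so far in this run. Subtract from the query the combination of the $v_a$ that makes it orthogonal to every $y_a$. Normalize the result to a unit vector $v_k$.
> 3. Set $z_k=\operatorname{round}(Bv_k)$ and $y_k=z_k-\sum_{a<k}y_a\,(v_a^Tz_k)/(v_a^Ty_a)$.
> 4. Answer using the linear map $v_a\mapsto y_a$, $a\le k$.

**Lemma 4.1.** *In each block and at each level $j$:*

*(i) After step 1, $\|P_j^{1/2}F_jv\|\le4\sqrt\theta\,\|v\|_H$ for all $v\in\mathcal V_s$.*

*(ii) Each probe multiplies $\det(M_j+\theta^2I)$ by more than $1/\theta$.*

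*(iii) A run has fewer than $4(T+1)$ probes.*

*Proof.* For (i), scale $v$ so that $\|v\|_H=\frac12$. Some $v'\in\mathcal N_s$ is within $1/p\le\sqrt\theta$ of $v$. It passes the first two tests of step 1, so it fails the third. Hence $\|P_j^{1/2}F_jv\|\le2\sqrt\theta$.

For (ii), appending $u$ multiplies the determinant by $1+u^TP_ju/\theta^2$.

For (iii), the appended vectors have norm at most 1 and span at most $T+1$ dimensions. By the arithmetic-geometric mean inequality, $4(T+1)$ of them multiply the determinant by at most $(1+4\theta^{-2})^{T+1}$. This is less than $\theta^{-4(T+1)}$, contradicting (ii). ∎

**Lemma 4.2 (Consistency).** *Algorithm 4.1 is well defined. All its answers in a run are exact products with a single admissible matrix.*

*Proof.* We use induction on $k$. Suppose an admissible $H'$ maps $v_a$ to $y_a$ for $a<k$, and $v_a^Ty_b=0$ for distinct $a,b<k$. Then $v_a^Ty_a>0$, so steps 2 and 3 are defined. They extend the orthogonality to distinct $a,b\le k$.

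Divide $v_a,z_a,y_a$ by $\|v_a\|_H$, and form the matrices with $k$ columns
$$V=H^{1/2}[v_a],\qquad Z=H^{-1/2}[z_a],\qquad Y=H^{-1/2}[y_a].$$
The $v_a$ are $H'$-orthogonal, so the singular values of $V$ lie in $[3^{-1/2},3^{1/2}]$.

**Error of the $z_a$.** We have $H-B=\sum_jF_j^TP_jF_j$, and each $P_j$ decreases over time. By Lemma 4.1(i), Lemma A.1(b) applies to the vectors $F_jv_a$ with $\mu=7\sqrt\theta$. The matrix $H^{-1/2}[F_1^T,\dots,F_{h+1}^T]$ has norm 1. Rounding contributes at most $\kappa\sqrt{kp}\,p^{-5}\le p^{-2}$. Therefore
$$\|Z-V\|\le7\chi\sqrt{(h+1)\theta}+p^{-2}\le\omega:=11\chi\sqrt{h\theta}.$$

**Error of the $y_a$.** Since $z_b$ lies in the span of $y_1,\dots,y_b$, we have $V^TZ=D+R$ with $D$ diagonal and $R$ strictly upper triangular. Moreover,
$$V^TY=D\succeq\tfrac12I,\qquad Z=Y(I+D^{-1}R).$$
The matrix $R-R^T=V^T(Z-V)-(Z-V)^TV$ has norm at most $4\omega$. Lemma A.1(a) then gives $\|D^{-1}R\|\le8\omega\chi\le\frac12$. Hence $\|Y\|\le4$ and $\|Y-V\|\le33\omega\chi$.

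**Extension.** Let $V^+$ be the pseudoinverse of $V$, and put
$$\Delta_0=(Y-V)V^+,\qquad\Delta=\Delta_0^T+(I-VV^+)\Delta_0 .$$
Because $V^T(Y-V)$ is symmetric, $\Delta$ is symmetric and $\Delta V=Y-V$. Also $\|\Delta\|\le2\sqrt3\cdot33\omega\chi\le\gamma$. Thus $H^{1/2}(I+\Delta)H^{1/2}$ is admissible and maps $v_a$ to $y_a$ for all $a\le k$. ∎

## 5. The lower bound

Fix a regular draw and its string $\sigma$. We run the solver repeatedly and turn the runs into a winning player for the game of §3.

### 5.1 Collecting cheap probes

Between runs, the lists $\mathcal U_j$ contain only *permanent* vectors, of which there are initially none. Each block has a *load*, initially zero. A block is *active* during a run if its load at the start is at most $4K\nu$. Active blocks are answered by Algorithm 4.1. Inactive blocks are answered exactly with their block of $H$.

While there are fewer than $q\nu$ permanent vectors in total, perform the following round.

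1. In each active block, let $\Pi$ be the orthogonal projector onto $\bigcap_{j\le h}\ker F_j$. Choose $i$ with $\Pi_{ii}\ge\frac14$ and $(M_{h+1})_{ii}\le\theta^2$, and let $b$ equal $e_i$ on that block. Let $b$ vanish on inactive blocks.
2. Run the solver on $(\sigma,b)$. Let $c_j$ be the number of probes of level $j$, summed over all blocks.
3. Define the *type* of the round as the largest $j\le h$ with $c_j<Kc_{j+1}$.
4. For this $j$, add to each block's load its number of probes of levels $j$ and $j+1$.
5. Replace each vector appended at level $j+1$ by a nearest point of a fixed $\theta$-net of the unit ball, and make it permanent. The net has at most $(3/\theta)^p$ points. Delete all other vectors appended in this run.

**Lemma 5.1.** *These steps are well defined. There are at most $65\nu$ rounds. At the end, the number of permanent vectors is between $q\nu$ and $5q\nu$, and every load is at most $t$.*

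*Proof.* A round adds at most $2K$ to the total load per new permanent vector. So at the start of any round the total load is less than $2Kq\nu$, and the number $q'$ of active blocks is at least $q/2$.

**The index exists.** Since $\operatorname{tr}\Pi\ge p/2$, at least $p/4$ indices have $\Pi_{ii}\ge\frac14$. The trace of $M_{h+1}$ is at most the load. By (4.2), fewer than $p/4$ indices have $(M_{h+1})_{ii}>\theta^2$.

**The last level is probed.** By Lemma 4.2, the run is an execution of the solver on an admissible block-diagonal $\tilde H$. So its output $x$ satisfies (1.1). Expanding (1.1) gives
$$2b^Tx-\tfrac12x^THx\ge2b^Tx-x^T\tilde Hx\ge\tfrac34b^T\tilde H^{-1}b\ge\tfrac12b^TH^{-1}b\ge q'\kappa/8 .$$
The last step uses that $H$ equals $\kappa^{-1}I$ on the range of $\Pi$.

For an active block $\beta$, let
$$a_\beta=\frac{(b_\beta^Tx_\beta)^2}{\kappa\|x_\beta\|_H^2}\in[0,1],$$
with $a_\beta=0$ if $x_\beta=0$. That block contributes at most $2\kappa a_\beta$ to $2b^Tx-\frac12x^THx$, and inactive blocks contribute at most 0. Hence $\sum a_\beta\ge q'/16$, and at least $q/64$ blocks have $a_\beta\ge1/32$.

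In such a block, $u=F_{h+1}x_\beta/\|x_\beta\|_H$ has $u_i^2=a_\beta$. If the block had no probe of level $h+1$, the Cauchy–Schwarz inequality would give
$$u^TP_{h+1}u\ge\frac{\theta^2u_i^2}{(M_{h+1})_{ii}+\theta^2}\ge\frac1{64}>16\theta .$$
This contradicts Lemma 4.1(i). Thus $c_{h+1}\ge q/64$.

**The type exists.** Otherwise
$$4q(T+1)\ge c_1\ge K^hc_{h+1}\ge K^hq/64,$$
contrary to (4.1).

Because the type $j$ is maximal, $c_{j+1}\ge c_{h+1}$. A round therefore adds between $q/64$ and $4q\nu$ permanent vectors. It adds at most $8\nu$ to the load of an active block. The three bounds follow. ∎

### 5.2 The probes contain many near-null vectors

Choose $j$ such that rounds of type $j$ produced at least $q\nu/h$ permanent vectors. Let $V_\beta$ have as columns the $k_\beta$ probes of level $j+1$ made in block $\beta$ during these rounds. Let $O_\beta$ consist of the leading $r_\beta=\lceil k_\beta/3\rceil$ left singular vectors of $V_\beta$. Then
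$$\sum_\beta r_\beta\ge r:=\frac{q\nu}{3h}.$$

**Lemma 5.2.** *In every block, $\|X^{(j)}O_\beta\|_F^2\le\xi mr_\beta$.*

*Proof.* Write $k=k_\beta$ and $U=F_{j+1}V_\beta$. Apply Lemma 4.1(ii) and Lemma A.2 to each round of type $j$. This shows that the permanent vectors of level $j+1$ multiply $\det(\theta^2I)$ by at least $(4\theta)^{-k}$. Applying Lemma A.2 once more to undo the rounding gives
$$\det(I+U^TU/\theta^2)\ge(16\theta)^{-k}.$$

Suppose exactly $k'$ singular values of $U$ are at least $\theta$. Since $\|U\|_F^2\le k$, the product of their squares is at most $e^k$. So the determinant is at most $2^ke^k\theta^{-2k'}$. It follows that
$$\theta^{-2k'}\ge(32e\theta)^{-k}\ge\theta^{-2k/3},$$
and hence $k'\ge r_\beta$.

Thus $V_\beta$ has $r_\beta$ singular values that are at least $\theta/\sqrt{w_{j+1}}$. Every probe $v$ of level $j+1$ has $\|F_jv\|\le1$, so $\|F_jO_\beta\|_F^2\le kw_{j+1}/\theta^2$. Using $\lambda_i\ge1/(5K^2)$, $p\le4hm$ and $k\le3r_\beta$, we obtain
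$$\|X^{(j)}O_\beta\|_F^2\le\frac{45pK^2}{w_j}\cdot\frac{kw_{j+1}}{\theta^2}\le\frac{540hK^2\eta}{\theta^2}\,mr_\beta=\xi mr_\beta.\qquad∎$$

### 5.3 Replaying the rounds

*Proof of Theorem 2.1.* We show that a player who knows all levels other than $j$ can compute the $O_\beta$ from a short certificate.

**The certificate.** It records the following.

- The string $\sigma$. This takes at most $qp\nu$ bits.
- Every permanent vector, with its block, level and round. This takes $O(qp\nu\log(1/\theta))$ bits.
- For every round, its type, its active blocks, its vector $b$, and all grid indices used in rounding. This takes $O(q\nu(T+1)\log p)$ bits.
- For every round of type $j$, each probe of level $j$ or $j+1$, given by its level, block, query number $s$ and position in $\mathcal N_s$. There are at most $qt$ such probes, so this takes $O(qt(T+1)\log p)$ bits.

By (4.2), $K(T+1)\log p\le p$. The total length is therefore $O(qp\nu\log(1/\theta))$, with a constant independent of $C_1$.

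**The player.** It plays the game on the matrices $X^{(j)}$. First it obtains $F_j^Tu$ for every permanent vector $u$ of level $j$, using requests of the first kind. Then it replays the rounds of type $j$, in order, and no others. The initial lists and the right-hand side of each round are in the certificate.

Consider an active block. Probes of a level $i\notin\{j,j+1\}$ depend only on $F_{i-1}$, $F_i$, $\mathcal U_i$ and the queries, so the player computes them. It reads the probes of levels $j$ and $j+1$ from the certificate. For each probe $v$ of level $j$, it obtains $F_j^TF_jv$ by one request of the second kind.

All terms of $B$ are now known except that of level $j$. If $U$ has the vectors of $\mathcal U_j$ as columns, that term is
$$(F_j^TU)(U^TU+\theta^2I)^{-1}(F_j^TU)^T .$$
The columns of $F_j^TU$ are known to within $p^{-20}$. An entry of $U^TU$ either involves two permanent vectors or equals $v^T(F_j^Tu)$ for a probe $v$. In both cases it is known to within $p^{-19}$.

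There are at most $p$ columns, $\|F_j^TU\|\le\sqrt p$, and $\theta^{-2}\le p$. So the player knows $B$ to within $p^{-7}$. Using the grid index, it recovers $z_k$ *exactly*, and therefore also $y_k$ and the oracle's answer.

When the player first meets block $\beta$ as an inactive block, it already knows all of $V_\beta$, because loads never decrease. It submits $O_\beta$, is shown that block's matrix $X^{(j)}$, and from then on computes that block's answers exactly. It submits all remaining blocks at the end.

By induction over the queries, the replay coincides with the actual runs, whatever errors the game's answers contain. In each block, the number of requests plus $r_\beta$ is at most the load, and so at most $t$. By Lemma 5.2, the player wins.

**Union bound.** Fix $j$ and a certificate, and condition on the other levels. This fixes a player, and the matrices $X^{(j)}$ remain independent and standard Gaussian. We have shown that for every regular draw, some $j$ and some certificate make the event of Theorem 3.2 occur.

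Since $t\le12K\nu$ and $rm/8\ge qp\nu/(96h^2)$,
$$\tfrac34\le h\,\exp\!\big(Cqp\nu\log(1/\theta)\big)\,\theta^{\,C_1qp\nu/96},$$
with $C$ independent of $C_1$. As $h\le p$, this is false when $C_1$ is a large enough absolute constant. So (4.1) is impossible. ∎

**Remark 5.3 (Sequences of systems).** For every solver, the proof gives a single $H$ on which every $S$-bit string fails. It does not matter how the string was obtained. The bound thus applies to Krylov recycling and limited-memory quasi-Newton updates that carry $S$ bits between solves with matrices admissible for $H$, however many solves came before.

**Remark 5.4 (Small perturbations).** Theorem 2.1 is explicit in $\gamma$. Bound (1.2) keeps its form for $\gamma=1/\mathrm{polylog}\,\kappa$, and becomes $\kappa^{1/2-o(1)}$ for $\gamma=\kappa^{-o(1)}$.

### 5.4 Summary & contrast with existing methods

Table 1 applies Theorem 1.3 to the four methods compared in [6]. Each lower bound holds for every way of constructing the approximation and for every deterministic solver that uses it.

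**Table 1.** *Storage and worst-case number of matvecs, for fixed $L$, $\alpha$ and $\gamma$, for $\kappa\le N^{1-\alpha}$, and for numbers of polylogarithmic bit length. Tildes hide polylogarithmic factors.*

| Stored information | Bits | Matvecs |
|---|---|---|
| None (matrix-free CG) | $0$ | $\Theta(\sqrt\kappa)$ |
| K-FAC [13] | $\tilde O(N)$ | $\tilde\Omega(\sqrt\kappa)$ |
| Low rank, $r\le N^{1/2-\alpha}$ | $\tilde O(Nr)$ | $\tilde\Omega(\sqrt\kappa)$ |
| Hierarchical matrix, $r_o\le N^{1/2-\alpha}$ | $\tilde O(Nr_o)$ | $\tilde\Omega(\sqrt\kappa)$ |
| Factored Jacobian rows (§2.1) | $\tilde O(N^{3/2})$ | $O(1)$ |

## 6. Conclusions

For an MLP of fixed depth, about $N^{3/2}$ stored bits remove the condition number from the matvec count. Polynomially fewer bits leave the worst case within a polylogarithmic factor of CG. For general positive definite matrices the corresponding size is $N^2$. Any better guarantee for a compressed GNH matrix of near-linear size must therefore use further assumptions, for example on the data.

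The results have several limits. The lower bound is for deterministic solvers, although the encoder may be randomized. Our oracle chooses $\tilde H$ in response to the queries, so the proof does not cover a solver whose random choices are made after $\tilde H$ is fixed. It also needs $\gamma>0$. The upper bound counts stored bits and matvecs, and does not bound the arithmetic needed to apply the preconditioner.

Two directions for future work are to prove the lower bound for randomized solvers when $\tilde H$ comes from a random minibatch, and to close the gap of $L^2$ between the two storage bounds for deep networks.

## Appendix A. Matrix inequalities

The first lemma is the standard dyadic argument of Rademacher and Menshov.

**Lemma A.1.** *Let $\chi\ge1+\lceil\log k\rceil$.*

*(a) The strictly upper triangular part of a $k\times k$ matrix $A$ has norm at most $\chi\|A\|$.*

*(b) Let $I\succeq P^{(1)}\succeq\dots\succeq P^{(k)}\succeq0$, and suppose $\|(P^{(a)})^{1/2}[u_1,\dots,u_a]\|\le\mu$ for all $a$. Then $\|[P^{(1)}u_1,\dots,P^{(k)}u_k]\|\le\chi\mu$.*

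*Proof.* (a) Recursive bisection writes the triangular part as a sum of at most $\chi$ matrices. Each consists of submatrices of $A$ on disjoint rows and columns, and so has norm at most $\|A\|$.

(b) Let $U=[u_1,\dots,u_k]$ and $\Delta_a=P^{(a)}-P^{(a+1)}$, with $P^{(k+1)}=0$. For a vector $c$, let $c_I$ agree with $c$ on $I$ and vanish elsewhere. Then $\sum_ac_aP^{(a)}u_a=\sum_a\Delta_aUc_{[1,a]}$.

Each interval $[1,a]$ is a disjoint union of at most $\chi$ dyadic intervals $I$. Since $\sum_a\Delta_a$ has norm at most 1, the squared norm of this vector is at most
$$\sum_a\|\Delta_a^{1/2}Uc_{[1,a]}\|^2\le\chi\sum_I\sum_{a\ge\max I}\|\Delta_a^{1/2}Uc_I\|^2=\chi\sum_I\|(P^{(\max I)})^{1/2}Uc_I\|^2\le\chi^2\mu^2\|c\|^2.\qquad∎$$

**Lemma A.2.** *Let $A\succeq\theta^2I$. If $U$ and $U'$ have $k$ columns and corresponding columns are within distance $\theta$, then $\det(A+UU^T)\le4^k\det(A+U'U'^T)$.*

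*Proof.* With $D=U-U'$, we have
$$I+U^TA^{-1}U\preceq2\big(I+U'^TA^{-1}U'+D^TD/\theta^2\big).$$
Now use $\det(I+A_1+A_2)\le\det(I+A_1)\det(I+A_2)$ for $A_1,A_2\succeq0$. Finally, $\det(I+D^TD/\theta^2)\le2^k$ because $\operatorname{tr}(D^TD)\le k\theta^2$. ∎
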